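# Limits of error averaging in polyhedral approximation of aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Chen, Qi and Hong replace each player's action set in $\mathbb R^n$ by an inscribed polytope. With $s$ vertices, their bound on the displacement of the equilibrium has order $s^{-1/(n-1)}$. The aggregate ranges over the Minkowski average of these polytopes, so a large population might cancel the individual errors. We prove that, for fixed $n\ge3$, it cannot improve the worst-case order. For every $s$ there is a smooth, nearly spherical body at Hausdorff distance at least $cs^{-2/(n-1)}$ from all Minkowski sums of polytopes with at most $s$ vertices or at most $s$ facets each. The number of summands is unrestricted, and they need not be inscribed. This is a sharp quantitative form of an obstruction of Shephard. In a linear Cournot game with sufficiently many players and uniformly bounded polytopes, it forces a worst-case aggregate error of order $s^{-1/(n-1)}$. In contrast, a body with positive radii of curvature and a $C^\beta$ support function is a limit of such sums for some fixed $s$ if $\beta>(n+3)/2$. This can fail if $2\le\beta<(n+2)/2$.

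**Index Terms**—Aggregative game; polyhedral approximation; Minkowski sum; lower bound.

## I. Introduction

Distributed Nash equilibrium (NE) seeking in aggregative games usually asks each player to project onto a convex action set at every step [2]. Xu, Chen, Qi and Hong [1] proposed replacing this set by an inscribed polytope, which turns the projection into a quadratic program. In $\mathbb R^n$, $s$ vertices give Hausdorff error $O(s^{-2/(n-1)})$ [1, Lemma 5]. Their bound on the displacement of the equilibrium scales as the square root of this error [1, Lemma 8 and the proof of Theorem 2].

Two features of [1] suggest room for improvement: each player builds its own polytope, and the players interact only through an average. The average action ranges over the Minkowski average of the polytopes. That set can have arbitrarily many vertices, although each player handles only $s$.

Such averaging can be very effective. Every planar convex body is a limit of sums of triangles [8]. The ellipsoids in the experiments of [1] are limits of sums of segments, and [11] studied how many segments are needed.

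For $n\ge3$, Shephard [6] and Berg [7] found an obstruction. An indecomposable body is a limit of sums from a closed, homothety-invariant class only if it belongs to that class. Hence no fixed $s$ serves all bodies. More recently, [12] studied the obstruction for simplices, while [9], [10] obtained density results when Minkowski differences are also allowed. To our knowledge, the worst-case error of sums as a function of $s$ has not been determined.

The main contributions are as follows.

- For fixed $n\ge3$, we show that the worst-case Hausdorff error of arbitrarily long sums of $s$-vertex polytopes is $\Theta(s^{-2/(n-1)})$, the same as for one polytope. The lower bound also allows summands with $s$ facets, all lower-dimensional summands, and any prescribed list of $e^s$ further shapes.
- For bodies with positive radii of curvature, we locate the smoothness that guarantees exact averaging with bounded $s$, to within half a derivative.
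- For a linear Cournot game with many players and uniformly bounded polytopes, we show that the order $s^{-1/(n-1)}$ is optimal for $n\ge3$, even if only the aggregate has to be accurate.

The lower bound is guided by Alberti's rank-one theorem [13], although we need only an elementary substitute for it. The hard bodies are bumpy balls, as in entropy lower bounds [3], [5]. The positive result combines harmonic expansions, as in [9], [10], with the Fourier representation by ridge functions of [14], [15].

Section II formulates the problem. Section III proves the lower bound, Section IV treats smooth sets, and Section V returns to equilibria. Section VI concludes, and the appendices prove the technical lemmas.

## II. Aggregative game model

### A. Notations and preliminaries

All convex sets are nonempty and compact. We write $\mathbf B$ for the unit ball of $\mathbb R^n$, $H$ for the Hausdorff metric, and $\Pi_K$ for the projection onto $K$. A homothet of $K$ is a set $x+tK$ with $t\ge0$. Constants $C$ depend only on $n$ unless indicated otherwise.

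The support function $h_K(u)=\max_{x\in K}u^{\mathrm T}x$ is additive under Minkowski sums. We identify $K$ with $h_K$ on $S^{n-1}$, so that $H$ becomes the uniform distance. We also use
$$d_\Pi(A,\Omega)=\sup_{\|z\|\le4}\|\Pi_A(z)-\Pi_\Omega(z)\|.$$

For $\beta\ge2$, a body is of class $C^\beta_+$ if its support function lies in the Hölder space $C^\beta(S^{n-1})$ and its principal radii of curvature are positive. Fix $a_0=a_0(n)>0$ such that $\|f\|_{C^2}\le a_0$ makes $1+f$ the support function of a body in $2\mathbf B$ with radii in $[1/2,3/2]$.

**Lemma 1.** Let $\Omega\subseteq2\mathbf B$ be convex.

1. For $s\ge1$, some inscribed polytope $D$ with at most $s$ vertices has $H(D,\Omega)\le Cs^{-2/(n-1)}$.
2. Every convex polygon is a Minkowski sum of triangles and segments.
3. For convex sets $K_j$, $\sum_j\operatorname{diam}K_j\le n\operatorname{diam}\sum_jK_j$.
4. If $A$ is convex and $H(A,\Omega)=h$, then $d_\Pi(A,\Omega)^2\le(12+h)h$.

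Part 1 is the theorem of Dudley [3] and Bronshtein–Ivanov [4], and part 2 is in [8, Section 3.2]. For part 3, the diameter is at most the sum of the $n$ coordinate widths, and widths are additive. For part 4, put $x=\Pi_A(z)$ and $x'=\Pi_\Omega(z)$. Adding their variational inequalities gives the standard estimate $\|x-x'\|^2\le(\|z-x\|+\|z-x'\|)h$.

### B. Problem formulation

Consider $N$ players with a common convex action set $\Omega\subseteq2\mathbf B$, where $n\ge2$. Player $i$ minimizes
$$J_i(\boldsymbol x)=x_i^{\mathrm T}(\mathcal Q(\boldsymbol x)-z),\qquad \mathcal Q(\boldsymbol x)=\frac1N\sum_{j=1}^Nx_j. \tag{1}$$
This is a Cournot game with price $z-\mathcal Q$. Its pseudo-gradient has components $\mathcal Q-z+x_i/N$ and is $1/N$-strongly monotone. The game therefore falls under [1, Assumption 1] and has a unique NE.

In the approximate game, player $i$ uses a polytope $D_i$ in place of $\Omega$. Put $\bar D=\frac1N\sum_iD_i$.

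**Definition 1.** The *aggregate error* $\mathcal E$ is the supremum, over $\|z\|\le4$, of the distance between the equilibrium aggregates of the original and approximate games.

**Lemma 2.** If $R\ge2$ and all $D_i\subseteq R\mathbf B$, then $|\mathcal E-d_\Pi(\bar D,\Omega)|\le R/\sqrt N$.

**Proof.** Let $\boldsymbol x$ be the NE of the approximate game, with aggregate $\mathcal Q$. Write $y=\Pi_{\bar D}(z)=\frac1N\sum_iy_i$ with $y_i\in D_i$. Averaging the optimality conditions $(\mathcal Q-z+x_i/N)^{\mathrm T}(y_i-x_i)\ge0$ gives
$$(\mathcal Q-z)^{\mathrm T}(y-\mathcal Q)\ge-\frac1{N^2}\sum_ix_i^{\mathrm T}(y_i-x_i)\ge-\frac{R^2}{4N}.$$
Adding $(y-z)^{\mathrm T}(\mathcal Q-y)\ge0$ yields $\|\mathcal Q-y\|\le R/(2\sqrt N)$. The same estimate holds for the original game. ∎

The accuracy available to a large population is thus governed by the following class.

**Definition 2.** $\mathcal M_s$ is the Hausdorff closure of the set of finite Minkowski sums of polytopes with at most $s$ vertices each.

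In terms of support functions, $\mathcal M_s$ is a closed, rotation-invariant convex cone. It is therefore closed under integration with nonnegative weights. For $s\ge2$ it contains the nonnegative constants, which are rotation averages of segments.

## III. Lower bound for averaged approximation

In Sections III and IV and the appendices, $n\ge3$ and $d=n-1$. We construct a Minkowski-additive functional that is small on every admissible summand and large on one nearly spherical body.

**Definition 3.** A convex set is *$s$-elementary* if it is a polytope with at most $s$ vertices, is a full-dimensional polytope with at most $s$ facets, or has empty interior.

For a convex set $K$, put $g_K(y)=h_K(y,1)$ for $y\in\mathbb R^d$. This function is convex, so its Hessian $D^2g_K$ is a measure with positive semidefinite values. Where $\nabla g_K(y)$ exists, it consists of the first $d$ coordinates of a point of $K$ with outer normal $(y,1)$.

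Let $1/\rho$ be a positive integer. Divide $[0,1]^d$ into cubes $T$ of side $\rho$, with centers $y_T$. Let $B_T$ be the open ball of radius $\rho$ about $y_T$, and write $\langle\cdot\rangle$ for the average over the $\rho^{-d}$ cubes. Define
$$m_T(K)=\rho^{-d}\operatorname{tr}D^2g_K(B_T),\qquad \mu_T(K)=\rho^{-d}\lambda_{\min}\big(D^2g_K(B_T)\big).$$

The trace can concentrate on few cubes, but the least eigenvalue cannot. The next two lemmas are proved in Appendices A and B.

**Lemma 3.** Every convex set $K$ of diameter $\delta$ satisfies
$$\langle m_T\rangle\le C\delta,\qquad \max_Tm_T\le C\delta/\rho,\qquad \langle\mu_T^2\rangle^{1/2}\le C\delta.$$

**Lemma 4.** Every $s$-elementary set of diameter $\delta$ satisfies
$$\langle\mu_T\rangle\le C(\rho s^{1/d})^{1/3}\delta.$$

Next we choose a test function with small integrals along all lines. Fix a nonzero smooth $\chi:\mathbb R^d\to[0,1]$ with compact support in $\{\|y\|<1/2\}$. For $\lambda\ge1$, set
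$$\Theta(y)=\chi(y)\cos(\lambda\|y\|^2),\qquad L_T(K)=\rho^{-d}\int\Theta\Big(\frac{y-y_T}{\rho}\Big)\,d(\Delta g_K)(y),$$
where $\Delta$ is the Laplacian. Constants $C_\lambda,c_\lambda>0$ may depend on $n$ and $\lambda$. The following lemma is proved in Appendix C.

**Lemma 5.** For all convex sets $K,K'$ and all cubes $T$:

1. $|L_T(K)|\le\min\{m_T(K),\ C\lambda^{-1/2}m_T(K)+C_\lambda\mu_T(K)\}$.
2. $|L_T(\mathbf B)|\le C\lambda^{-1/2}$.
3. $|L_T(K)-L_T(K')|\le C_\lambda\min\{\rho^{-2}H(K,K'),\ \rho^{-1}\|\nabla g_K-\nabla g_{K'}\|_\infty\}$.

Moreover, there is $\gamma=\gamma(n)>0$ with $\lambda^{-2}\int\|\nabla\Theta\|^2\ge\gamma$ for all large $\lambda$.

Given signs $\sigma_T\in\{\pm1\}$, put
$$\mathcal L(K)=\langle\sigma_TL_T(K)\rangle.$$
This functional is Minkowski additive, positively homogeneous and translation invariant.

For $\tau>0$, define
$$F(y)=-\frac{\tau\rho^2}{\lambda^2}\sum_T\sigma_T\Theta\Big(\frac{y-y_T}{\rho}\Big),\qquad h_\Omega(u)=\|u\|+u_nF(u'/u_n). \tag{2}$$
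Here $u=(u',u_n)$, and the last term is taken as zero for $u_n\le0$. The bumps have disjoint supports, so $\|h_\Omega-1\|_{C^2}\le C\tau$ uniformly in $\rho$, $\lambda$ and the signs. For small $\tau$, (2) therefore defines a smooth convex body $\Omega$. For large $\lambda$, integration by parts gives
$$\mathcal L(\Omega)-\mathcal L(\mathbf B)=\tau\lambda^{-2}\int\|\nabla\Theta\|^2\ge\gamma\tau. \tag{3}$$

**Theorem 1.** Let $n\ge3$ and $0<a\le a_0$. There is $c=c(n,a)>0$ with the following property. Take any integer $s\ge1$ and any list, possibly empty, of at most $e^s$ convex sets of diameter 1. Then there is a body $\Omega$ of class $C^\infty_+$, with $\|h_\Omega-1\|_{C^2}\le a$, such that
$$d_\Pi(A,\Omega)\ge c\,s^{-1/(n-1)},\qquad H(A,\Omega)\ge c\,s^{-2/(n-1)} \tag{4}$$
for every finite Minkowski sum $A$ in which each summand is either

- $s$-elementary, or
- a homothet of a convex set within Hausdorff distance $cs^{-2/(n-1)}$ of a listed set.

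**Proof.** We choose the constants in the order $\tau,\lambda,\theta,c$, each depending only on $n$ and $a$. Fix $\tau$ so that (2) satisfies $\|h_\Omega-1\|_{C^2}\le a$. Let $\lambda$ be large and let $\theta\in(0,1)$ be small in terms of $\lambda$. Set $1/\rho=\lceil s^{1/d}/\theta\rceil$, so that
$$\theta/2\le\rho s^{1/d}\le\theta.$$

We first choose the signs so that every admissible summand satisfies
$$|\mathcal L(K)|\le C\lambda^{-1/2}\operatorname{diam}K. \tag{5}$$
For an $s$-elementary set, Lemmas 3–5 give
$$|\mathcal L(K)|\le(C\lambda^{-1/2}+C_\lambda\theta^{1/3})\operatorname{diam}K$$
for all signs. This implies (5) when $\theta$ is small.

For a listed set $K$, Lemma 5 lets us write $L_T(K)=L_T'+L_T''$, independently of the signs, with $|L_T'|\le C\lambda^{-1/2}m_T$ and $|L_T''|\le C_\lambda\mu_T$. By Lemma 3,
$$\langle|L_T'|\rangle\le C\lambda^{-1/2},\qquad \langle(L_T'')^2\rangle\le C_\lambda.$$
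For independent uniform signs and small $\theta$, Hoeffding's inequality gives
$$\Pr\big(|\langle\sigma_TL_T''\rangle|>\lambda^{-1/2}\big)\le2\exp(-c_\lambda\rho^{-d})\le2\exp(-c_\lambda\theta^{-d}s)<e^{-s}.$$
Hence one choice of signs gives (5) for the whole list. Fix this choice, and let $\Omega$ be the body (2).

Moving a listed set by $cs^{-2/d}$ changes $\mathcal L$ by at most $C_\lambda c\theta^{-2}$. For small $c$, this is at most $\lambda^{-1/2}$, and the diameter stays at least $1/2$. Since (5) is preserved by homotheties, it holds for all admissible summands.

Now let $A$ be an admissible sum with $\varepsilon=d_\Pi(A,\Omega)\le1/2$. Then $A\subseteq3\mathbf B$. Indeed, $\|\Pi_A(0)\|\le5/2$, so otherwise $A$ would contain a point $z$ of norm 3, for which $\|\Pi_A(z)-\Pi_\Omega(z)\|\ge1$.

By (5) and part 3 of Lemma 1, $|\mathcal L(A)|\le C\lambda^{-1/2}$, however many summands $A$ has. Together with (3) and Lemma 5, this gives
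$$\mathcal L(\Omega)-\mathcal L(A)\ge\gamma\tau-C\lambda^{-1/2}\ge\gamma\tau/2. \tag{6}$$
The last inequality determines how large $\lambda$ must be.

It remains to bound the left side of (6) in terms of $\varepsilon$. Let $x\in A$ have unit outer normal $u$, and put $x'=\Pi_\Omega(x+u)$. Since $\Pi_A(x+u)=x$, we have $\|x-x'\|\le\varepsilon$. Also $x'=\nabla h_\Omega(u+x-x')$. As $\|D^2h_\Omega(v)\|\le3$ for $\|v\|\ge1/2$, it follows that
$$\|x-\nabla h_\Omega(u)\|\le4\varepsilon.$$
Thus $\|\nabla g_A-\nabla g_\Omega\|_\infty\le4\varepsilon$. Part 3 of Lemma 5 and (6) now give $\varepsilon\ge c_\lambda\tau\rho$.

After decreasing $c$, this proves the first inequality in (4), including the case $\varepsilon>1/2$. The second follows from part 4 of Lemma 1, after decreasing $c$ again. ∎

**Remark 1.** Together with part 1 of Lemma 1, Theorem 1 gives
$$\sup_{\Omega\subseteq2\mathbf B}\ \inf_{A\in\mathcal M_s}H(A,\Omega)=\Theta\big(s^{-2/(n-1)}\big)\qquad(n\ge3).$$
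For $n=2$, the left side is zero as soon as $s\ge3$. The step that fails in the plane is the last inequality of Lemma 3.

**Remark 2.** The list in Theorem 1 shows that other shapes do not help. Suppose that sums of homothets of $M$ fixed sets approximate every convex subset of $2\mathbf B$ within a small $\varepsilon$. Then $\log M\ge c\varepsilon^{-(n-1)/2}$. By [5], a list whose logarithmic size has this order already suffices without taking any sums.

## IV. Exact averaging for smooth sets

The hard body in Theorem 1 depends on $s$. We now fix the body and ask how its smoothness affects averaging. The main tool is the following lemma, proved in Appendix D.

**Lemma 6.** For $\beta>(n+3)/2$ there is $C_\beta$, depending on $n$ and $\beta$, such that $t+f\in\mathcal M_{2n+2}$ whenever $t\ge C_\beta\|f\|_{C^\beta}$.

Write $E_s(\Omega)=\inf_{A\in\mathcal M_s}H(A,\Omega)$.

**Theorem 2.** Let $n\ge3$.

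1. If $\beta>(n+3)/2$, every body of class $C^\beta_+$ lies in $\mathcal M_s$ for some $s$ depending on the body.
2. If $2\le\beta<(n+2)/2$, some body of class $C^\beta_+$ lies in no $\mathcal M_s$.
3. Every body of class $C^2_+$ has $E_s(\Omega)=o(s^{-2/(n-1)})$. For each positive sequence $\omega_s\to0$, some such body has $E_s(\Omega)\ne O(\omega_ss^{-2/(n-1)})$.

**Proof.** *Part 1.* Since the radii of curvature are positive, $h_\Omega=h_K+t$ for some convex $K$ and some $t>0$. Fix $\beta'$ with $(n+3)/2<\beta'<\beta$.

Let $\mathcal S$ average a function over rotations, using a smooth probability density on $SO(n)$. Concentrate this density near the identity so that
$$\|h_K-\mathcal Sh_K\|_{C^{\beta'}}\le t/(2C_{\beta'}).$$
The operator $\mathcal S$ is bounded from $C^0$ to $C^{\beta'}$. Hence a polytope $P$ close enough to $K$ has $\|\mathcal Sh_K-\mathcal Sh_P\|_{C^{\beta'}}\le t/(2C_{\beta'})$. Now
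$$h_\Omega=\mathcal Sh_P+(t+h_K-\mathcal Sh_P).$$
The first term is an average of rotated copies of $P$. The second lies in $\mathcal M_{2n+2}$ by Lemma 6.

*Part 2.* Suppose the statement is false. Then $U=\{f\in C^\beta:\|f\|_{C^2}\le a_0\}$ is the union of the closed, convex, symmetric sets $\{f\in U:1\pm f\in\mathcal M_s\}$. By Baire's theorem, one of them contains a neighborhood of 0 in $C^\beta$. Fix that $s$, and fix $\lambda$ so that (3) holds.

The body (2) satisfies $\|h_\Omega-1\|_{C^\beta}=O(\tau\rho^{2-\beta})$. Take $\tau=c'\rho^{\beta-2}$ with a small fixed $c'>0$. Then both $\Omega$ and $\mathbf B$ lie in $\mathcal M_s$, for all $\rho$ and all signs.

For $K\subseteq\mathbf B$, Lemmas 3 and 5 give $\langle L_T(K)^2\rangle\le C/\rho$. With random signs, therefore,
$$\Pr(|\mathcal L(K)|>v)\le2\exp\big(-v^2\rho^{1-d}/C\big).$$
For $\rho\le1/2$, the polytopes in $\mathbf B$ with at most $s$ vertices have a $\rho^{d+2}$-net of size at most $\rho^{-Cs}$. A union bound and part 3 of Lemma 5 give signs such that
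$$|\mathcal L(K)|\le C_\lambda\sqrt{s\rho^{d-1}\log(1/\rho)}\ \operatorname{diam}K$$
for all such polytopes of diameter 1. By homogeneity, additivity, part 3 of Lemma 1 and continuity, this extends to $\mathcal M_s$ with a larger constant. Applying it in (3) gives
$$\rho^{\beta-2}=O\big(\rho^{(n-2)/2}\sqrt{\log(1/\rho)}\big).$$
This is false as $\rho\to0$.

*Part 3.* For small $\eta>0$, choose a smooth $\tilde h$ with $\|h_\Omega-\tilde h\|_{C^2}\le a_0\eta$. Then
$$h_\Omega=(\tilde h-\eta)+\eta\big(1+(h_\Omega-\tilde h)/\eta\big).$$
The first term lies in some $\mathcal M_s$ by part 1. The second is the support function of a body in $2\eta\mathbf B$. Lemma 1 gives $\limsup_ss^{2/d}E_s(\Omega)\le C\eta$, and $\eta$ is arbitrary.

For the last claim, take $U$ as above with $\beta=2$. The sets
$$\{f\in U:\ E_s(1\pm f)\le k\,\omega_ss^{-2/d}\text{ for all }s\},\qquad k=1,2,\dots,$$
are closed, convex and symmetric. If they covered $U$, one would contain a $C^2$-ball of some radius $a>0$ about 0. Theorem 1 would then give $c(n,a)\le k\omega_s$ for all $s$, a contradiction. ∎

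## V. Equilibrium accuracy

We now apply these results to the game (1).

**Theorem 3.** Let $s\ge1$.

1. For every convex $\Omega\subseteq2\mathbf B$ and every $N$, a common inscribed polytope with at most $s$ vertices achieves $\mathcal E\le Cs^{-1/(n-1)}$.
2. If $n\ge3$, there is a smooth body $\Omega\subseteq2\mathbf B$, depending on $s$, such that
$$\mathcal E\ge c(n)\,s^{-1/(n-1)}-R/\sqrt N$$
for all $N$, all $R\ge2$, and all $s$-elementary polytopes $D_1,\dots,D_N\subseteq R\mathbf B$.
3. If $\Omega\subseteq2\mathbf B$ lies in $\mathcal M_s$, then polytopes $D_i\subseteq8n\mathbf B$ with at most $s$ vertices can be chosen, for each $N$, so that $\mathcal E\to0$ as $N\to\infty$.

**Proof.** With a common set $D$, the NE is $x_i=\Pi_D(Nz/(N+1))$ for all $i$. Hence $\mathcal E\le d_\Pi(D,\Omega)$, and part 1 follows from Lemma 1. Part 2 follows from Theorem 1 and Lemma 2.

For part 3, fix $\eta\in(0,1]$. Take a finite sum $A=\sum_jP_j$ of polytopes with at most $s$ vertices such that $H(A,\Omega)\le\eta$. Choose $p_j\in P_j$ and put $p=\sum_jp_j$. If $A$ is a point, give it to all players. Otherwise, let $\alpha_j=\operatorname{diam}P_j/\sum_l\operatorname{diam}P_l$, so that
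$$A=\sum_{\alpha_j>0}\alpha_j\big(p+(P_j-p_j)/\alpha_j\big).$$
By part 3 of Lemma 1, each polytope in parentheses lies in $(3+6n)\mathbf B\subseteq8n\mathbf B$. Give the $j$th one to $\alpha_jN+O(1)$ players. Then $\bar D\to A$, and Lemmas 1 and 2 give $\limsup_N\mathcal E\le\sqrt{13\eta}$. Since $\eta$ is arbitrary, part 3 follows. ∎

**Remark 3.** Part 3 applies with $s=3$ to every planar set, with $s=2$ to ellipsoids, and with some finite $s$ to the bodies in part 1 of Theorem 2. It concerns only the aggregate, and hence the price. Its polytopes need not lie in $\Omega$, so individual actions may be infeasible. Part 2 shows that even this freedom does not improve the worst case for large $N$ when $n\ge3$. All three parts measure displacement of the aggregate, rather than the payoff gap $\epsilon$ of [1].

## VI. Conclusion

In each fixed dimension $n\ge3$, arbitrarily many polytopes with $s$ vertices have the same worst-case approximation order as a single one. For the Cournot game (1) with a large population and uniformly bounded polytopes, the displacement order $s^{-1/(n-1)}$ of [1] cannot be improved by giving the players different polytopes.

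Averaging becomes exact in the limit for planar sets, and for bodies with positive radii of curvature and more than $(n+3)/2$ derivatives. We have not settled the range $(n+2)/2\le\beta\le(n+3)/2$. We have also not treated games whose strong monotonicity constant stays bounded below as $N$ grows.

## Appendix A. Proof of Lemma 3

Translate $K$ so that $0\in K$, and write $g=g_K$. Then $\|\nabla g\|\le\delta$ almost everywhere. Testing against a cutoff function shows that every ball $B'$ of radius $r$ satisfies
$$\Delta g(B')\le C\delta r^{d-1}. \tag{7}$$
With $r=\rho$, this gives the second inequality. The balls $B_T$ have bounded overlap and lie in a fixed ball, so (7) also gives the first.

Let $\tilde g$ be the convolution of $g$ with $\rho^{-d}\kappa(\cdot/\rho)$. Here $\kappa$ is a fixed smooth, compactly supported probability density that is positive on the closed ball of radius $1+\sqrt d$. On $T$ we have $D^2\tilde g\succeq C^{-1}\mu_TI$.

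The map $\nabla\tilde g$ takes values in the ball of radius $\delta$. By convexity, it is injective on the set where $D^2\tilde g$ is nonsingular. Hence
$$\langle\mu_T^d\rangle\le C\int\det D^2\tilde g\le C\delta^d.$$
Since $d\ge2$, the third inequality follows. ∎

## Appendix B. Proof of Lemma 4

Write $g=g_K$. For $r>0$, call $y\in[0,1]^d$ *good* if it is the midpoint of a segment of length $2r$ on which $g$ is affine. Let $Z$ be the set of remaining points. We first show that
$$\operatorname{vol}Z\le Crs^{1/d}. \tag{8}$$

Suppose $K$ has at most $s$ vertices. Up to a null set, $[0,1]^d$ is then partitioned into at most $s$ convex cells on which $g$ is affine. Take a cell $V$ of diameter $\ell$. Let $p$ be the midpoint of a diameter, and put $t=2r/\ell$. If $t<1$, every point of $(1-t)V+tp$ is good. In all cases, therefore,
$$\operatorname{vol}(Z\cap V)\le dt\operatorname{vol}V\le2dr(\operatorname{vol}V)^{1-1/d}.$$
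Summing and using Hölder's inequality gives (8).

Suppose $K$ is full-dimensional with at most $s$ facets. The vector $u=(y,1)$ lies in the normal cone of a vertex. By Carathéodory's theorem, it is a nonnegative combination of at most $n$ unit facet normals at that vertex. One of them, $\nu=(\nu',\nu_n)$, has coefficient at least $1/n$. For $|t|\le1/(2n)$, the vector
$$(1-t\nu_n)u+t\nu=\big(y+t(\nu'-\nu_ny),\,1\big)$$
stays in this cone, on which $h_K$ is linear. Thus $y$ is good unless $\|\nu'-\nu_ny\|<2nr$.

For each $\nu$, this exceptional part of $[0,1]^d$ has volume at most $Cr^d$. This is trivial if $2nr\ge1/2$. Otherwise, the part is empty unless $|\nu_n|\ge1/(2+2\sqrt d)$, and then it lies in a ball of radius $Cr$. Hence $\operatorname{vol}Z\le\min\{1,Csr^d\}$, which implies (8).

If $K$ has empty interior, let $\nu$ be a unit normal of a hyperplane containing it. Every normal cone of $K$ contains $\pm\nu$, so the same argument applies with this single $\nu$.

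Now set $r=k\rho$ with $k>0$, and let $T$ contain a good point $y_0$. Put $b=1+\sqrt d$, and let $B'$ be the closed ball of radius $8b\rho$ about $y_0$. We claim that
$$\mu_T\le Ck^{-1}\rho^{-d}\Delta g(B'). \tag{9}$$

Translate and rescale so that $y_0=0$ and $\rho=1$, and subtract a supporting affine function at 0. Then $g\ge0$, and $g$ vanishes on $[-kw,kw]$ for some unit vector $w$. Put $M=\max_{\|y\|\le4b}g(y)$. For $\|y\|\le2b$, convexity gives
$$g(y\pm kw/2)\le\tfrac12g(2y)+\tfrac12g(\pm kw)\le M/2.$$
Since $g(y)\ge0$, we get $|\partial_wg|\le M/k$ almost everywhere on this ball. Testing against a cutoff function gives $w^{\mathrm T}D^2g(B_T)w\le CM/k$.

Let $\bar g(t)$ be the mean of $g$ on the sphere of radius $t$. Since $g$ is nonnegative and subharmonic, the Poisson formula gives $M\le C\bar g(8b)$. Since $\bar g$ is convex with $\bar g(0)=0$, the divergence theorem gives
$$\bar g(8b)\le8b\,\bar g'_+(8b)\le C\Delta g(B').$$
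This proves (9).

By (7), (9) and bounded overlap, the cubes containing a good point contribute at most $C\delta/k$ to $\langle\mu_T\rangle$. By (8), the other cubes form a fraction at most $Ck\rho s^{1/d}$ of all cubes. Cauchy–Schwarz and Lemma 3 bound their contribution by $C\delta(k\rho s^{1/d})^{1/2}$. Choosing $k=(\rho s^{1/d})^{-1/3}$ finishes the proof. ∎

## Appendix C. Proof of Lemma 5

On every line, the phase $\lambda\|y\|^2$ has second derivative $2\lambda$. By van der Corput's lemma [16, Chapter VIII], the integral of $\varphi(y)\cos(\lambda\|y\|^2)$ along a line is at most $C\lambda^{-1/2}\|\varphi\|_{C^1}$ in absolute value, for $\varphi$ supported in the unit ball. Taking $\varphi(y)=\chi(y)(\Delta g_{\mathbf B})(y_T+\rho y)$ proves part 2.

In part 1, the bound by $m_T$ follows from $|\Theta|\le1$. For the other bound, rescale so that $\rho=1$ and $y_T=0$, and write $g=g_K$. Let $w$ be a unit eigenvector for $\mu_T$. Write $y=y^\perp+tw$ with $y^\perp\perp w$, and fix $\zeta\in C_c^\infty(-1/2,1/2)$ with integral 1. Put
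$$\Theta_0(y)=\zeta(t)\int\Theta(y^\perp+t'w)\,dt'.$$
Then $|\Theta_0|\le C\lambda^{-1/2}$, so $\Theta_0$ contributes at most $C\lambda^{-1/2}m_T$ to $|L_T(K)|$.

The difference $\Theta-\Theta_0$ has zero integral on each line parallel to $w$. It therefore equals $\partial_w\Psi$, where $\Psi$ is smooth, is supported in $B_T$, and has $\|\nabla\Psi\|\le C_\lambda$. Integration by parts and Cauchy–Schwarz for the positive semidefinite measure $D^2g$ give
$$\Big|\int\partial_w\Psi\,d(\Delta g)\Big|=\Big|\int\nabla\Psi^{\mathrm T}\,d(D^2g)\,w\Big|\le C_\lambda\sqrt{m_T\mu_T}.$$
The right side is at most $\lambda^{-1/2}m_T+C_\lambda\mu_T$ after enlarging $C_\lambda$. This proves part 1.

Part 3 follows by moving two derivatives, or one, onto $\Theta$. Finally, $\lambda^{-1}\nabla\Theta=-2y\chi(y)\sin(\lambda\|y\|^2)+O(\lambda^{-1})$. Hence
$$\lambda^{-2}\int\|\nabla\Theta\|^2\longrightarrow2\int\|y\|^2\chi^2>0\qquad(\lambda\to\infty).\qquad ∎$$

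## Appendix D. Proof of Lemma 6

For a continuous function $f$ on $S^{n-1}$, put
$$\|f\|_*=\inf\{t\ge0:\ t\pm f\in\mathcal M_{2n+2}\}\in[0,\infty].$$
Since $\mathcal M_{2n+2}$ is a closed convex cone, this quantity obeys the triangle inequality, also for uniformly convergent series and integrals. We must prove $\|f\|_*\le C_\beta\|f\|_{C^\beta}$.

*Step 1: $\|f\|_*\le C\|f\|_{C^{2n}}$.* Expand $f=\sum_kf_k$ in spherical harmonics, using the uniform probability measure. The degree-$k$ space has dimension $N_k\le Ck^{n-2}$, and $\|f_k\|_2\le Ck^{-2n}\|f\|_{C^{2n}}$ for $k\ge1$. The series converges uniformly, and the constant term has $\|f_0\|_*\le|f_0|$.

Fix $k\ge1$ and put $\varepsilon=1/(2\sqrt nk)$. Let
$$P_0=\operatorname{conv}\{\pm e_1,\dots,\pm e_{n-1}\},\qquad P_1=\operatorname{conv}(P_0\cup\{\varepsilon e_n\}).$$
The function $h_{P_1}-h_{P_0}=(\varepsilon u_n-\|u'\|_\infty)_+$ is supported within angle $1/(2k)$ of $e_n$. Its integral is at least $k^{-n}/C$.

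The zonal harmonic of degree $k$ and norm 1 attains its maximum modulus $\sqrt{N_k}$ at $e_n$. By Bernstein's inequality on great circles, it is at least $\sqrt{N_k}/2$ on this cap. Hence, for some $P\in\{P_0,P_1\}$, the degree-$k$ component $p$ of $h_P$ satisfies $\|p\|_2\ge\sqrt{N_k}\,k^{-n}/C$.

Schur orthogonality gives
$$f_k=\int_{SO(n)}b(O)\,h_{OP}\,dO,\qquad b(O)=\frac{N_k}{\|p\|_2^2}\int f_k(u)\,p(O^{-1}u)\,du.$$
The function $\int h_{OP}\,dO$ is a constant in $[0,1]$. Using the nonnegative weights $\|b\|_\infty\pm b$, we obtain
$$\|f_k\|_*\le\|b\|_\infty\le\frac{N_k\|f_k\|_2}{\|p\|_2}\le Ck^{-n/2-1}\|f\|_{C^{2n}}.$$
Summing over $k$ completes Step 1.

*Step 2: localized waves.* From now on, extend functions on the sphere homogeneously with degree one. A function supported in the open upper hemisphere is identified with its values at $(y,1)$.

Let $X$ be a uniformly rotated standard cross-polytope, scaled by an independent factor with a smooth density supported in $[2\sqrt n,3\sqrt n]$. For unit $u$, the function
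$$\phi(v)=\mathbb E\max\{v,h_X(u)\}$$
does not depend on $u$. It is smooth, is constant for $v\le2$, and equals $v$ for $v\ge3\sqrt n$.

Put $M=9\sqrt n$ and now let $\varepsilon=1/(M+4)$. For a unit vector $w\in\mathbb R^d$ and $|t|\le M+3$, take the convex hull of $X$ and the two points $Me_n$ and $Me_n+\varepsilon(w,-t)$. It has at most $2n+2$ vertices, so its mean support function lies in $\mathcal M_{2n+2}$. On the sphere, write this mean as $\phi(0)+V_{w,t}$.

The function $V_{w,t}$ vanishes where $u_n\le1/M$. In the chart,
$$V_{w,t}(y)=G\big(y,(w^{\mathrm T}y-t)_+\big),$$
where
$$G(y,v)=\sqrt{1+\|y\|^2}\,\Big[\phi\Big(\frac{M+\varepsilon v}{\sqrt{1+\|y\|^2}}\Big)-\phi(0)\Big].$$

Fix a smooth $\omega:\mathbb R\to[0,1]$ supported in $[-M-3,M+3]$ and equal to 1 on $[-M-2,M+2]$. For real $k\ge0$, define $W_{w,k}=\int\omega(t)e^{\mathrm ikt}V_{w,t}\,dt$. It vanishes for $\|y\|\ge M$, and
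$$W_{w,k}(y)=e^{\mathrm ikw^{\mathrm T}y}\int e^{-\mathrm ikv}\,\omega(w^{\mathrm T}y-v)\,G(y,v_+)\,dv. \tag{10}$$
By (10), $W_{w,0}$ is smooth, with bounds uniform in $w$. Step 1 gives $\|W_{w,0}\|_*\le C$.

For any real measurable function $b$ with $|b|\le\omega$,
$$\int(\omega\pm b)(\phi(0)+V_{w,t})\,dt\in\mathcal M_{2n+2}.$$
Adding $C-W_{w,0}\in\mathcal M_{2n+2}$ shows that $\|\int bV_{w,t}\,dt\|_*\le C$. In particular,
$$\|\operatorname{Re}(\alpha W_{w,k})\|_*\le C|\alpha|\qquad\text{for all }\alpha\in\mathbb C. \tag{11}$$

For $\|y\|\le M+1$, the amplitude in (10) is continuous in $v$ and smooth except at $v=0$. Its $j$th derivative jumps there by $\partial_v^jG(y,0)$ for $j\ge1$. Integrating by parts $2n+2$ times gives, for $k\ge1$,
$$-\frac{k^2}{\varepsilon}W_{w,k}(y)=e^{\mathrm ikw^{\mathrm T}y}\sum_{j=0}^{2n}\frac{c_j(y)}{(\mathrm ik)^j}+r_{w,k}(y), \tag{12}$$
where $c_j=\varepsilon^{-1}\partial_v^{j+1}G(\cdot,0)$. The remainder is $k^{-2n}e^{\mathrm ikw^{\mathrm T}y}$ times a function with uniformly bounded derivatives up to order $2n$. Thus $\|r_{w,k}\|_{C^{2n}}\le C$.

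All $c_j$ are smooth and vanish for $\|y\|\ge M$. On $\|y\|\le2$, we have $c_0=1$ and $c_j=0$ for $j\ge1$.

*Step 3: Fourier synthesis.* By a partition of unity and rotation invariance, we may assume that $f$ is supported in the part $\|y\|\le1$ of the chart. Write $f(y)=\int\hat f(\xi)e^{\mathrm i\xi^{\mathrm T}y}\,d\xi$.

Since $\beta>2+d/2$, the $C^\beta$ norm of $f$ controls an $L^2$ Sobolev norm of order greater than $2+d/2$. Cauchy–Schwarz then gives
$$I=\int(1+\|\xi\|^2)|\hat f(\xi)|\,d\xi\le C_\beta\|f\|_{C^\beta}.$$

Let $\vartheta:\mathbb R^d\to[0,1]$ be smooth, zero for $\|\xi\|\le1$, and one for $\|\xi\|\ge2$. Put
$$\tilde f=-\frac1\varepsilon\operatorname{Re}\int\vartheta(\xi)\|\xi\|^2\hat f(\xi)\,W_{\xi/\|\xi\|,\|\xi\|}\,d\xi.$$
By (11), $\|\tilde f\|_*\le CI$. By (12), up to a term with $C^{2n}$ norm at most $CI$,
$$\tilde f=\operatorname{Re}\sum_{j=0}^{2n}c_jF_j,\qquad \hat F_j(\xi)=\vartheta(\xi)(\mathrm i\|\xi\|)^{-j}\hat f(\xi).$$

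The function $F_0-f$ has frequencies only in $\|\xi\|\le2$, and $c_0f=f$. Thus $\|c_0F_0-f\|_{C^{2n}}\le CI$.

For $j\ge1$, the multiplier defining $F_j$ is a symbol of order $-j$, so its kernel is smooth away from the origin [16, Chapter VI]. The supports of $c_j$ and $f$ are at distance at least 1. Hence $\|c_jF_j\|_{C^{2n}}\le CI$.

It follows that $\tilde f-f$ is supported in $\|y\|\le M$ and has $C^{2n}$ norm at most $CI$. Step 1 now gives
$$\|f\|_*\le\|\tilde f\|_*+\|\tilde f-f\|_*\le CI.\qquad ∎$$

## References

[1] G. Xu, G. Chen, H. Qi, and Y. Hong, "Efficient algorithm for approximating Nash equilibrium of distributed aggregative games," arXiv:2108.12142, 2021.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, vol. 64, pp. 680–704, 2016.

[3] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, pp. 227–236, 1974.

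[4] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, pp. 852–853, 1975.

[5] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, pp. 393–398, 1976.

[6] G. C. Shephard, "Approximation problems for convex polyhedra," *Mathematika*, vol. 11, pp. 9–18, 1964.

[7] C. Berg, "Shephard's approximation theorem for convex bodies and the Milman theorem," *Math. Scand.*, vol. 25, pp. 19–24, 1969.

[8] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[9] R. Schneider, "Simple valuations on convex bodies," *Mathematika*, vol. 43, pp. 32–39, 1996.

[10] R. Schneider and F. E. Schuster, "Rotation invariant Minkowski classes of convex bodies," *Mathematika*, vol. 54, pp. 1–13, 2007.

[11] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, pp. 73–141, 1989.

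[12] E. Bakaev, F. Brunck, and A. Yehudayoff, "Approximation depth of convex polytopes," arXiv preprint, 2025.

[13] G. Alberti, "Rank one property for derivatives of functions with bounded variation," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 123, pp. 239–274, 1993.

[14] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, pp. 930–945, 1993.

[15] L. Breiman, "Hinging hyperplanes for regression, classification, and function approximation," *IEEE Trans. Inf. Theory*, vol. 39, pp. 999–1013, 1993.

[16] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.
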